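# An approximation algorithm for the general routing problem that gains on the required edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general routing problem (GRP) asks for a cheapest closed walk that passes exactly once through each required vertex and at least once through each required edge. We study it on complete graphs with the triangle inequality. Let $\rho$ be the cost of the required edges divided by the optimum. For $\rho\le 3/4$, the best known approximation ratio differs from $3/2$ by about $10^{-34}$. We give a randomized polynomial-time algorithm with expected ratio at most $3/2-\rho^2/3000$. For $\rho>1/2$, a deterministic algorithm has ratio at most $3/2-(2\rho-1)^2/(32\rho)$. Nothing is gained at $\rho=0$, which includes the traveling salesman problem.

*Keywords:* Analysis of algorithms, approximation algorithms, general routing, rural postman

## 1. Introduction

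Many vehicle routes have to serve both single locations and whole streets. Orloff [15] modelled this as the general routing problem (GRP). In a graph with edge costs we are given required vertices $V'$ and required edges $E'$. A *tour* is a closed walk that visits each vertex of $V'$ exactly once and uses each edge of $E'$. The case $E'=\emptyset$, $V'=V$ is the traveling salesman problem (TSP), and the case $V'=\emptyset$ is the rural postman problem (RPP). Throughout, the graph is complete, the costs are nonnegative rationals satisfying the triangle inequality, and a tour exists.

The method of Christofides [4] and Serdyukov [17] has ratio $3/2$ for the TSP. Frederickson [6] carried it over to the RPP and Jansen [12] to the GRP. Karlin, Klein and Oveis Gharan [13] lowered the ratio for the TSP by about $10^{-36}$, and Gurvits, Klein and Leake [10] enlarged the margin to about $10^{-34}$. Li et al. [14] recently showed that such margins transfer to required edges.

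These bounds treat a required edge like any other part of the tour, although we know in advance that the optimum uses it. Write

$$L=c(E'),\qquad D=C_{opt}-L,\qquad \rho=L/C_{opt},$$

where $C_{opt}>0$ is the cost of an optimal tour. A matching together with a doubled spanning tree, as in Frederickson, Hecht and Kim [7], gives cost at most $L+3D$. This is a ratio of $3-2\rho$, which beats $3/2$ only if $\rho>3/4$. For $\rho\le3/4$ we know of no earlier margin larger than the one for the TSP.

We show that every positive share of required edges can be exploited. Our algorithm has expected ratio at most

$$\frac32-\frac{\rho^2}{3000}$$

(Theorem 3.7). For $\rho>1/2$ its deterministic part has ratio at most $3/2-(2\rho-1)^2/(32\rho)$ (Theorem 3.4). The margin is thus $1/12000$ at $\rho=1/2$ and $1/96$ at $\rho=3/4$. The earlier bounds are improved for all $\rho$ between $10^{-15}$ and $3/4$. The margins are still small, and we do not improve the ratio for the TSP or the worst case over all values of $\rho$.

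The ingredients of the algorithm are known. It tries the trees of a convex decomposition, as in An, Kleinberg and Shmoys [1], and a maximum entropy tree, as in [13,14,16]. Our contribution is the analysis. It starts from Wolsey's fractional parity correction [19]. Saving on an edge whose small cuts are all even is an idea of Oveis Gharan, Saberi and Singh [16]. From [13] we take the idea of mixing in an optimal tour and charging rare failures to its edges. A correction of quadratic cost for nearly tight cuts appears in [1]. The closest result is due to Haddadan and Newman [11], who save on edges of value one for a special class of solutions of the subtour relaxation with subcubic support. We need no assumption on the solution of the relaxation.

The main observation is that, among the nearly tight cuts through a required edge, essentially only two have to be made even. The others can be repaired at a cost of second order.

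## 2. Definitions and the linear program

Since a tour exists, no vertex of $V'$ meets more than two required edges. If the required edges contain a cycle whose vertices all lie in $V'$, that cycle is the only tour. We exclude this case.

Join two required edges whenever they meet at a vertex of $V'$. This divides $E'$ into paths, whose two ends may coincide at a vertex outside $V'$. Regard each vertex of $V'$ that meets no required edge as a path of length zero. We call all these paths *segments*. An *arrangement* traverses the segments in some cyclic order, each in either direction, and goes directly from each segment to the next.

**Lemma 2.1.** *Every arrangement is a tour, and some optimal tour is an arrangement.*

**Proof.** Each vertex of $V'$ occurs once on exactly one segment, which proves the first claim. A tour visits an inner vertex of a segment only once, so it uses the two required edges at that vertex consecutively. It therefore contains a complete traversal of every segment. Choose one traversal of each and replace the walks between them by direct edges. The cost does not increase. □

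Add a dummy segment of length zero, placed at an end of another segment. This does not change the cost of a cheapest arrangement. Give each of the $m$ segments, including the dummy, two private ends, and let $W$ be the set of these $2m$ ends.

In the complete graph on $W$, the edge between the two ends of a segment is a *segment edge*. Its cost is the length of the segment. The set of segment edges is $R$, and the dummy edge is $r_0$. All other edges are *links*, and their cost is the distance between the corresponding vertices. Arrangements correspond to Hamiltonian cycles on $W$ that contain $R$.

For $S\subset W$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For a vector $x$ on the links, extended by zero on $R$, put $y=x+\chi^R$. We write $x(A,B)$ for the sum of $x$ over the edges between $A$ and $B$. Consider the program

$$\min c(x)\quad\text{subject to}\quad x\ge0,\quad y(\delta(w))=2\ \ (w\in W),\quad y(\delta(S))\ge2\ \ (\emptyset\ne S\subsetneq W). \tag{LP}$$

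An optimal solution $x$ can be found in polynomial time [8], and $c(x)\le D$. Define the *slack* of a set $S$ by

$$\eta(S)=y(\delta(S))-2.$$

The edges inside $S$ have total $y$-value $|S|-1-\eta(S)/2$. Hence $y$, with the edge $r_0$ removed, lies in the spanning tree polytope. A random spanning tree $T$ with these marginals is called a *$y$-tree*. It contains $R\setminus\{r_0\}$, and its expected cost is at most $C_{opt}$.

If $S$ contains no end of $r_0$, the expected number of components of $T[S]$ is $1+\eta(S)/2$. Thus

$$\Pr[T[S]\text{ is disconnected}]\le\eta(S)/2. \tag{1}$$

We use the following published results.

**(A)** A rational point of the spanning tree polytope can be written as a convex combination of spanning trees in polynomial time [8].

**(B)** Let $T$ be a spanning tree, and let $z\ge0$ satisfy $z(\delta(S))\ge1$ whenever $|T\cap\delta(S)|$ is odd. Then some edge set of cost at most $c(z)$ has the same odd-degree vertices as $T$ [5].

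**(C)** The maximum entropy distribution of a $y$-tree is a limit of distributions of the form $\Pr[T]\propto\prod_{e\in T}a_e$ with $a_e\ge0$. It can be sampled within total variation distance $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$ ([2,18]; see [14, Lemma 4.3]). Its generating polynomial $\mathbb E\prod_{e\in T}u_e$ is *stable*, that is, nonzero whenever all variables have positive imaginary part [3].

**(D)** A stable polynomial stays stable or becomes zero if we identify variables, fix a variable to a real value, or differentiate [3]. A real-rooted polynomial $q$ with nonnegative coefficients satisfies $q'(0)\ge e^{-1}\inf_{t>0}q(t)/t$ [9].

The next lemma is a direct application of the method of Gurvits [9].

**Lemma 2.2.** *Let $T$ be a maximum entropy $y$-tree, and let $A,B$ be disjoint sets of links. Then*

$$\Pr[\,|T\cap A|=|T\cap B|=1\,]\ge e^{-2}-|x(A)-1|-|x(B)-1|.$$

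**Proof.** Let $X=|T\cap A|$ and $Y=|T\cap B|$. If $x(A)\ge1$, obtain $X'$ by counting each edge of $T\cap A$ independently with probability $1/x(A)$. Otherwise obtain $X'$ by adding to $X$ an independent Bernoulli variable of mean $1-x(A)$. In both cases $\mathbb EX'=1$ and $\Pr[X'\ne X]\le|x(A)-1|$. Define $Y'$ in the same way.

The polynomial $\mathbb E\,u^Xv^Y$ is stable. Passing from $X$ to $X'$ either substitutes $1-s+su$ for $u$ or multiplies by $1-s+su$, for some $0<s\le1$. So $p(u,v)=\mathbb E\,u^{X'}v^{Y'}$ is stable as well.

Jensen's inequality gives $p(u,v)\ge uv$ for $u,v>0$. By (D), the polynomial $q(v)=\partial_up(0,v)$ satisfies $q(v)\ge v/e$ for $v>0$ and is real-rooted. Applying (D) again gives $\Pr[X'=Y'=1]=q'(0)\ge e^{-2}$. □

## 3. Heuristic for the GRP

Let $T$ be a spanning tree on $W$ that contains $R\setminus\{r_0\}$. To *complete* $T$, add a minimum perfect matching on its odd-degree vertices, using the distances of the original graph, and take an Euler tour. Then form the arrangement in which the original segments have the order and direction given by the Euler tour. By Lemma 2.1 this is a tour. Its cost is at most $c(T)+C_M(T)$, where $C_M(T)$ is the cost of the matching.

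**Algorithm 3.1.**

(1) Construct the segments and solve (LP).

(2) Write $y$, without $r_0$, as a convex combination of spanning trees.

(3) Complete each of these trees. Let $C_1$ be the cost of the best resulting tour.

(4) If $L>0$, sample a maximum entropy $y$-tree within total variation distance $\varepsilon=(L/C_1)^2/50000$. Complete it if it contains $R\setminus\{r_0\}$.

(5) Return the best tour found.

The running time is polynomial, and steps (1)–(3) are deterministic. All parameters introduced below belong to the analysis only.

Fix an optimal Hamiltonian cycle $H\supseteq R$. Number its vertices $w_0,\dots,w_{2m-1}$ in order, so that $r_0=w_{2m-1}w_0$. For $1\le i\le 2m-1$, *position* $i$ carries the edge $g_i=w_{i-1}w_i$. It is a *segment position* or a *link position* according to the type of $g_i$. The two types alternate, and the first and last positions are link positions. The edges at segment positions cost $L$ in total, and those at link positions cost $D$.

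For $i<j$, the *interval* $(i,j)$ is the set $\{w_i,\dots,w_{j-1}\}$, and $\eta(i,j)$ is its slack. An interval $S$ is *odd* if $|T\cap\delta(S)|$ is odd. If $q$ of its two bounding positions are segment positions, then

$$x(\delta(S))=2-q+\eta(S). \tag{2}$$

We first show that only intervals matter for the matching.

**Lemma 3.2.** *Let $0\le\theta\le1/6$, $\beta\ge0$ and $\kappa=1/2-\theta+\beta$. Let $\pi_i\ge-\theta$ at segment positions and $\pi_i\ge0$ at link positions. Suppose that every odd interval $(i,j)$ satisfies*

(a) *$\pi_i+\pi_j+\kappa\eta(i,j)\ge0$, if both $i$ and $j$ are segment positions;*

(b) *$\pi_i+\pi_j+\kappa\eta(i,j)+\beta\ge0$, if exactly one of them is.*

*Then*

$$C_M(T)\le \tfrac12C_{opt}+\beta D+\sum_i\pi_i\,c(g_i).$$

**Proof.** Put

$$z=(\tfrac12-\theta)\,y+\theta\chi^H+\beta x+\sum_i\pi_i\chi^{g_i}+\chi^{r_0}.$$

This vector is nonnegative. Since $c(x)\le D$, its cost is at most the stated bound. By (B) and the triangle inequality, it suffices to prove $z(\delta(S))\ge1$ whenever $|T\cap\delta(S)|$ is odd.

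This is clear if $r_0\in\delta(S)$. Otherwise we may assume that $S$ contains neither end of $r_0$. Let $q=|R\cap\delta(S)|$. Every segment edge has $z$-value at least $1/2-\theta\ge1/3$, which settles the case $q\ge3$. If $q\le2$ and $H$ crosses the cut at least four times, then

$$z(\delta(S))\ge 2(\tfrac12-\theta)+4\theta-2\theta=1.$$

In the remaining case $H$ crosses the cut twice, so $S$ is an interval $(i,j)$. By (2),

$$z(\delta(S))=1+\kappa\eta(i,j)+(2-q)\beta+\pi_i+\pi_j.$$

For $q=0$ all terms are nonnegative. For $q=1$ use (b), and for $q=2$ use (a). □

Taking all parameters equal to zero and averaging over the trees of step (2) shows that $C_1\le\frac32C_{opt}$.

We now treat intervals between two segment positions. For a segment position $i$, consider the intervals bounded by $i$ and another segment position, on either side of $i$. Such an interval *escapes over $i$* if $T$ has a link from it to a vertex on the other side of position $i$. Let $\lambda_i$ be the least slack of an interval that escapes over $i$, or $\infty$ if there is none. We write $t^+=\max(t,0)$.

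**Lemma 3.3.** *Let $T$ be any $y$-tree.*

(1) *If an odd interval $(i,j)$ lies between two segment positions, then $\min(\lambda_i,\lambda_j)\le\eta(i,j)$.*

(2) *For $\theta,\kappa>0$ and every segment position $i$, we have $\mathbb E\,(2\theta-\kappa\lambda_i)^+\le4\theta^2/\kappa$.*

**Proof.** (1) The cut contains exactly two segment edges, so it also contains a link of $T$. The outer end of this link lies to the left of $i$ or to the right of $j$.

(2) Fix $\sigma\ge0$. Among the intervals from $i$ to a segment position on its right with slack at most $\sigma$, let $S$ be the longest, if one exists. If any of them escapes over $i$, the link in question lies in $\delta(S)$. By (2), this has probability at most $x(\delta(S))\le\sigma$. The left side is symmetric, so $\Pr[\lambda_i\le\sigma]\le2\sigma$. Therefore

$$\mathbb E\,(2\theta-\kappa\lambda_i)^+=\kappa\int_0^{2\theta/\kappa}\Pr[\lambda_i\le\sigma]\,d\sigma\le\frac{4\theta^2}{\kappa}.\qquad\square$$

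This already gives the deterministic bound.

**Theorem 3.4.** *On every feasible GRP instance on a complete graph with the triangle inequality, steps* (1)–(3) *of Algorithm* 3.1 *find a tour of cost*

$$C_1\le\left(\tfrac32-\theta+8\theta^2\right)L+\left(\tfrac32+\theta\right)D\qquad\text{for all }0<\theta\le\tfrac16.$$

*If $\rho>1/2$, then*

$$C_1\le\left(\frac32-\frac{(2\rho-1)^2}{32\rho}\right)C_{opt}.$$

**Proof.** Choose $T$ at random according to the convex combination of step (2). Take $\beta=\theta$, so that $\kappa=1/2$. Put $\pi_i=0$ at link positions and

$$\pi_i=\max(-\theta,\ \theta-\kappa\lambda_i)=-\theta+(2\theta-\kappa\lambda_i)^+$$

at segment positions.

Condition (b) of Lemma 3.2 holds because $\beta=\theta$. In condition (a), Lemma 3.3(1) shows that one of $\pi_i,\pi_j$ is at least $\theta-\kappa\eta(i,j)$, and the other is at least $-\theta$.

By Lemma 3.3(2), $\mathbb E\pi_i\le-\theta+8\theta^2$ at segment positions. Adding $\mathbb E\,c(T)\le L+D$ proves the first bound for the average tree, and hence for the best one. For the second bound take $\theta=(2\rho-1)/(16\rho)$. □

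This argument pays on the links at the same rate at which it saves on the segments, so it is useless for $\rho\le1/2$. To cover all $\rho$ we set $\beta=0$ and save only on segments near which the tree has the right parity.

Fix $0<h\le1/2$. For a segment position $i$, consider the intervals $(i,j)$ for which $j$ is a link position and $\eta(i,j)\le h$. The singleton $(i,i+1)$ is one of them. Call the longest one the *outer interval* $I_i^+$, and call the others the *inner intervals* of $I_i^+$. Define $I_i^-$ and its inner intervals symmetrically, to the left of $i$. Let $O_i=W\setminus(I_i^-\cup I_i^+)$.

Position $i$ is *good* if the following conditions hold.

(G1) Both $T[I_i^-]$ and $T[I_i^+]$ are connected.

(G2) $T$ has exactly one link between $I_i^-$ and $O_i$, and exactly one between $I_i^+$ and $O_i$.

(G3) For $I\in\{I_i^-,I_i^+\}$, no link of $T$ joins an inner interval of $I$ to $W\setminus I$.

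**Lemma 3.5.** (1) *If $i$ is good, then neither of its outer intervals is odd. Moreover, if an inner interval $S$ of $I\in\{I_i^-,I_i^+\}$ is odd, then $T$ has at least two links between $S$ and $I\setminus S$.*

(2) *For a maximum entropy $y$-tree, each segment position is good with probability at least $e^{-2}-5h$.*

**Proof.** (1) The edge $g_i\in T$ joins $I_i^-$ to $I_i^+$. By (G1), a further edge between these sets would close a cycle in $T$. So by (G2), the edges of $T$ leaving an outer interval are $g_i$ and exactly one link.

By (G3), the edges of $T$ leaving $S$ are $g_i$ and the links to $I\setminus S$. The number of these links is positive by (G1), and it is even if $S$ is odd.

(2) By inequality (1), condition (G1) fails with probability at most $h$.

For (G2), put $\gamma=x(I_i^-,I_i^+)$. Equation (2) gives

$$x(I_i^\pm,O_i)=1+\eta(I_i^\pm)-\gamma.$$

These two values add up to $y(\delta(O_i))\ge2$, so $\gamma\le h$. Each value is therefore within $h$ of $1$. By Lemma 2.2, condition (G2) holds with probability at least $e^{-2}-2h$.

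For (G3), let $S$ be the longest inner interval of an outer interval $I$, if there is one. Then

$$2\le y(\delta(I\setminus S))=y(\delta(S))+y(\delta(I))-2y(S,W\setminus I).$$

The first two terms on the right are at most $2+h$ each, and $y(S,W\setminus I)=1+x(S,W\setminus I)$. Hence $x(S,W\setminus I)\le h$. Every inner interval of $I$ is contained in $S$, so (G3) fails with probability at most $h$ on each side. Combining the three estimates proves the claim. □

It remains to pay for the odd inner intervals. We charge each one to its bounding link position. One link position may bound inner intervals of many segment positions, so a union bound over them would be too weak. The next lemma controls all those on one side by a single event.

Call an inner interval $S$ of an outer interval $I$ *overfull* if $T$ has at least two links between $S$ and $I\setminus S$. For a link position $j$, let $\mu_j$ be the least slack of an overfull inner interval bounded by $j$, or $\infty$ if there is none.

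**Lemma 3.6.** *For any $y$-tree, any link position $j$ and $0\le\sigma\le h$,*

$$\Pr[\mu_j\le\sigma]\le2\sigma+h.$$

**Proof.** Consider the inner intervals $(i,j)$ with $i<j$ and slack at most $\sigma$. If there are any, let $S=(i_0,j)$ be the longest. Let $X$ be the number of links of $T$ between $S$ and $\{w_j,\dots,w_{2m-1}\}$. If one of the intervals under consideration is overfull, then $X\ge2$.

By (2), $\mathbb EX\le1+\sigma$. The link position $j$ splits $I_{i_0}^+$ into two nonempty parts with no segment edge between them. Thus $X\ge1$ whenever $T[I_{i_0}^+]$ is connected, and (1) gives $\Pr[X\ge1]\ge1-h/2$. It follows that

$$\Pr[X\ge2]\le\mathbb EX-\Pr[X\ge1]\le\sigma+h/2.$$

The same bound holds for the inner intervals to the right of $j$. □

We can now prove the main result.

**Theorem 3.7.** *Let a feasible GRP instance be given on a complete graph with the triangle inequality, and let $\rho=c(E')/C_{opt}$. Algorithm* 3.1 *runs in polynomial time and returns a tour of expected cost at most*

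$$\left(\frac32-\frac{\rho^2}{3000}\right)C_{opt}.$$

**Proof.** For $\rho=0$ use $C_1\le\frac32C_{opt}$. For $\rho\ge0.55$ we have $2\rho-1\ge2\rho/11$, so the margin in Theorem 3.4 is at least $\rho/968\ge\rho^2/3000$. Assume from now on that $0<\rho<0.55$, and put

$$h=\frac{\rho}{90},\qquad\theta=\frac{h}{2+2h},\qquad\beta=0.$$

Then $\kappa=1/2-\theta$ satisfies $\kappa h=\theta$.

First let $T$ be an exact maximum entropy $y$-tree. Let $G_i=1$ if $i$ is good and $G_i=0$ otherwise. Define

$$\pi_i=\max(-\theta G_i,\ \theta-\kappa\lambda_i)\quad\text{at segment positions},$$

$$\pi_j=(\theta-\kappa\mu_j)^+\quad\text{at link positions}.$$

Condition (a) of Lemma 3.2 follows from Lemma 3.3(1), as in the proof of Theorem 3.4.

For condition (b), let $S$ be an odd interval bounded by a segment position $i$ and a link position $j$. If $i$ is not good, then $\pi_i\ge0$. If $\eta(S)>h$, then $\kappa\eta(S)>\theta$. In either case (b) holds. Otherwise Lemma 3.5(1) shows that $S$ is an overfull inner interval. Then $\mu_j\le\eta(S)$, so $\pi_j\ge\theta-\kappa\eta(S)$, and (b) holds again.

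At a segment position we have $\pi_i\le-\theta G_i+(2\theta-\kappa\lambda_i)^+$. Lemmas 3.3(2) and 3.5(2) give

$$\mathbb E\pi_i\le-\theta(e^{-2}-5h)+4\theta h=-\theta(e^{-2}-9h).$$

At a link position, Lemma 3.6 gives

$$\mathbb E\pi_j=\kappa\int_0^h\Pr[\mu_j\le\sigma]\,d\sigma\le2\kappa h^2=2\theta h.$$

By Lemma 3.2, the expected cost of the completed tree is at most

$$\tfrac32C_{opt}-\theta(e^{-2}-9h)L+2\theta hD=\Bigl(\tfrac32-\theta\bigl(e^{-2}\rho-(2+7\rho)h\bigr)\Bigr)C_{opt}.$$

Here $\theta\ge\rho/182$ and $e^{-2}\rho-(2+7\rho)h\ge(0.135-1/15)\rho$. The margin is therefore at least $\rho^2/2700$.

Finally we account for the sampling error. The cost returned by the algorithm is a function of the sampled tree with values between $0$ and $C_1\le\frac32C_{opt}$. Its expectation thus changes by at most $\frac32\varepsilon C_{opt}$. Since $C_1\ge C_{opt}$, we have $\varepsilon\le\rho^2/50000$. The theorem follows from

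$$\frac1{2700}-\frac3{100000}>\frac1{3000}.\qquad\square$$

An example shows that the choice of the tree matters. Take $V'=V=\{v_1,\dots,v_{4n}\}$ with $c(v_i,v_j)=\lceil|i-j|/2\rceil$. Require the edges $v_{4i+1}v_{4i+3}$ and $v_{4i+2}v_{4i+4}$ for $0\le i<n$. The tour

$$v_1,v_3,\dots,v_{4n-1},v_{4n},v_{4n-2},\dots,v_2,v_1$$

is optimal and costs $4n$, so $\rho=1/2$. The algorithm of [12] connects the required edges by a minimum spanning tree. It may obtain the path $v_1,v_3,v_2,v_4,v_5,v_7,v_6,v_8,\dots,v_{4n}$, which the matching closes at a cost of $2n$. The resulting tour costs $6n-1$. Hence that algorithm has worst-case ratio $3/2$ even when half of the optimum is prescribed.

The margin in Theorem 3.7 is quadratic in $\rho$ because of the repair term $2\theta hD$. We do not know whether this term can be avoided. Removing it would give a margin linear in $\rho$.
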